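# Best Arm Identification: The Exact Fixed-Budget Error Exponent When the Complexity Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the identification of the $m$ best of $K$ arms, to accuracy $\epsilon$, by a forecaster that has a budget of $n$ pulls and an upper bound on the complexity of the problem. For this task, the UGapE algorithm of Gabillon, Ghavamzadeh and Lazaric guarantees the error exponent $1/(2H_\epsilon)$. We introduce balanced gap-based exploration (BGapE) and prove a finite-budget bound with exponent $1/G_\epsilon$, for an explicit complexity $G_\epsilon$. The exponent improves by a factor of at least 2 for every $\epsilon$, and by a factor between 8 and 16 for $\epsilon=0$. The factors 2 and 8 are the best possible. For Gaussian arms, $G_0$ never exceeds the fixed-confidence characteristic time $T^*$. With a matching lower bound, this shows that the minimax error probability over the problems with $T^*\le g$ is $\exp(-n/g+o(n))$, for every $K$ and $m$. Hence, when a bound on the complexity is known, fixed budget and fixed confidence have the same complexity, including the constant.

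## 1 Introduction

In *best arm identification*, a forecaster samples $K$ unknown distributions sequentially and then names the $m$ that it believes to have the largest means. Only this final answer is evaluated. An example is a laboratory that must choose $m$ compounds for further study using noisy assays. The probability of a wrong choice decreases exponentially in the number of assays, so the constant in the exponent determines the cost of a reliable study. The problem has two classical formulations.

**Fixed budget.** Here the number $n$ of pulls is given and the error probability is minimized. Let $H$ be the sum of the inverse squared gaps, and let the rewards lie in $[0,1]$. When $H$ is known, UCB-E [1] guarantees the error exponent $1/(18H)$ for $m=1$. Gabillon et al. [8, Theorem 1] treated every $m$ and every accuracy $\epsilon$. Their algorithm UGapE errs with probability at most
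$$2Kn\exp\Big(-\frac{n-K}{2H_\epsilon}\Big),\tag{1}$$
where $H_\epsilon$ is recalled in Section 2. For $\epsilon=0$ the exponent is $1/(8H)$. The lower bounds of [4, 15] match this order but not the constant. Kaufmann et al. [15] found the exact exponent for two Gaussian arms.

Later work has concentrated on unknown complexity, which costs a factor of order $\log K$ [4]. Komiyama et al. [17] described minimax rates in that case through variational problems. Khair & Komiyama [16] showed that for $m=1$ the best guaranteed exponent is asymptotic to $1/(2\sigma^2H\log K)$ for Gaussian arms of variance $\sigma^2$.

**Fixed confidence.** Here the error probability $\delta$ is given and the number of pulls is minimized. Gap-based bounds for general $m$ appear in [13, 8, 5]. The leading constant is known: the optimal expected number of pulls is $(T^*+o(1))\log(1/\delta)$, where $T^*$ is the *characteristic time* [10, 7]. For Gaussian arms, $1/T^*$ is also the fixed-budget exponent of the *static oracle*, the best non-adaptive allocation chosen with knowledge of all the means [11].

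Without side information, no fixed-budget forecaster attains $1/T^*$ on all problems. Degenne [6] proved this for large $K$, and Goldberger [12] for all $K\ge3$. Conversions from fixed confidence to fixed budget [2] require a bound on the stopping time that holds with probability $1-\delta$. They cannot give the exponent $1/T^*$ in general, even when $T^*$ is known (see Section 4.4).

We show that a single number, an upper bound on $T^*$, is enough side information. Our contributions are the following.

**Algorithm.** BGapE (Section 3) keeps the two candidate arms of LUCB [13] and UGapE, but chooses between them by comparing the marginal cost of exploring the two sides of its current answer.

**Theoretical analysis.** For sub-Gaussian arms and all $K,m,\epsilon$, we prove that the answer of BGapE is correct with probability $1-\delta$ after
$$G_\epsilon\Big(\sqrt{\log(2/\delta)}+O\big(\sqrt{\log (K\log n)}\big)\Big)^2+2K+6$$
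pulls (Theorem 1). Here $G_0=2\sigma^2(H+2/\Delta^2)$, where $\Delta$ is the smallest gap. We also prove a distribution-dependent lower bound of the same form (Theorem 2).

**Problem complexity.** In Section 4.4 we deduce the exact minimax exponent under a known bound on $G_0$, $T^*$ or $H$. We also find the optimal constants in Eq. 1. To our knowledge, these were not known for $K\geq 3$.

## 2 Problem Formulation

Let $A=\{1,\dots,K\}$ and $1\le m<K$. The rewards of arm $k$ are i.i.d. with mean $\mu_k$, and different arms are independent. Rewards are $\sigma$-sub-Gaussian for a known $\sigma$, that is, $\mathbb E e^{\theta(X-\mu_k)}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. Rewards in $[0,b]$, the model of [8], satisfy this with $\sigma=b/2$. A *Gaussian problem* has arms $\mathcal N(\mu_k,\sigma^2)$. We write $\widehat\mu_{k,s}$ for the average of the first $s$ rewards of arm $k$. *Time $t$* is the moment after $t$ pulls, and $T_k(t)$ is the number of those pulls spent on arm $k$.

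Order the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ and fix a set $S^*$ of $m$ arms with the largest means. We call the arms in $S^*$ *top* and the others *low*. The gaps are
$$\Delta_k=\begin{cases}\mu_k-\mu_{(m+1)}&k\text{ top},\\ \mu_{(m)}-\mu_k&k\text{ low},\end{cases}\qquad\qquad \Delta=\mu_{(m)}-\mu_{(m+1)}=\min_k\Delta_k .$$
Note that $\mu_i-\mu_j\ge\max(\Delta_i,\Delta_j)$ whenever $i$ is top and $j$ is low.

The simple regret of a set $S$ of $m$ arms is $r_S=\mu_{(m)}-\min_{k\in S}\mu_k$. We call $S$ *$\epsilon$-good* if
$$\max_{k\notin S}\mu_k-\min_{k\in S}\mu_k\le\epsilon .$$
An $\epsilon$-good set has $r_S\le\epsilon$, which is the requirement of [8]. Our upper bounds are proved for the stronger requirement and our lower bounds for the weaker one. The set returned after $n$ pulls is $\Omega(n)$. An error probability of $\exp(-nE+o(n))$ has *exponent* $E$.

We use three complexities from earlier work:
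$$H=\sum_k\frac1{\Delta_k^2},\qquad H_\epsilon=\sum_k\frac{b^2}{\max(\frac{\Delta_k+\epsilon}2,\epsilon)^2},$$
$$T^*=\min\Big\{\sum_k n_k:\ n_k>0,\ \ \frac1{n_i}+\frac1{n_j}\le\frac{(\mu_i-\mu_j)^2}{2\sigma^2}\ \text{ for all top } i\text{ and low } j\Big\}.\tag{2}$$
Eq. 2 is the usual max–min formula for the Gaussian characteristic time, written with unnormalized weights. We set $1/0=\infty$, and $T^*=\infty$ if $\Delta=0$.

## 3 Balanced Gap-based Exploration Algorithm

BGapE takes $m$, a horizon $N\geq K$ and an exploration parameter $a>0$. Let
$$\gamma=1+\sqrt{\log\big(2K\log(eN)\big)},\qquad c=\sigma\sqrt2\,(\sqrt a+\gamma),\qquad\beta(s)=\frac c{\sqrt s}.\tag{3}$$

We use confidence intervals that are nested and have radius exactly $\beta(s)$. Set $x_{k,1}=\widehat\mu_{k,1}$. For $s\ge2$, let $x_{k,s}$ be the point closest to $\widehat\mu_{k,s}$ among those within distance $\beta(s-1)-\beta(s)$ of $x_{k,s-1}$. At time $t$ define
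$$\beta_k(t)=\beta(T_k(t)),\qquad U_k(t)=x_{k,T_k(t)}+\beta_k(t),\qquad L_k(t)=x_{k,T_k(t)}-\beta_k(t).$$
By construction, $U_k$ is non-increasing and $L_k$ is non-decreasing in $t$. The *weight* of a nonempty set $S$ of arms is
$$W_t(S)=\sum_{k\in S}(T_k(t)-1)^{3/2}-\max_{k\in S}\,(T_k(t)-1)^{3/2}.\tag{4}$$
This is the smallest of the sums obtained by omitting one arm of $S$, so it is non-decreasing in $t$.

> **BGapE** $(m,N,a)$
>
> Pull every arm once. At each time $t=K,\dots,N$:
>
> 1. Let $J(t)$ be a set of $m$ arms with the largest $U_k(t)$. Let
> $$l_t\in\arg\min_{k\in J(t)}L_k(t),\qquad u_t\in\arg\max_{k\notin J(t)}U_k(t),\qquad B(t)=U_{u_t}(t)-L_{l_t}(t).$$
> 2. Call $t$ *ordered* if $L_k(t)\le L_{l_t}(t)$ for all $k\notin J(t)$. Call $t$ *eligible* if $B(t)\le2\min_k\beta_k(t)$.
> 3. Recommend $\Omega(t)=J(t^*)$, where $t^*$ minimizes $B$ over the eligible times up to $t$.
> 4. If $t<N$, pull $I_t=u_t$ when $t$ is ordered and $W_t(A\setminus J(t))<W_t(J(t))$, and pull $I_t=l_t$ otherwise.

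Ties are broken arbitrarily. Since $B(t)\le2\beta_{l_t}(t)$ and all radii are equal at time $K$, that time is eligible. Thus $\Omega(t)$ is always defined.

The candidates $l_t,u_t$ come from [13, 8], and returning the set with the smallest index comes from [8]. For $m=1$ we have $W_t(J(t))=0$, and the sampling rule is that of UCB-E [1] applied to the nested intervals. Choosing a side by comparing sums of powers of the pull counts is reminiscent of the balance conditions of [11, 3], where the power is 2 for Gaussian arms.

The motivation for Eq. 4 is as follows. Shortening the interval of an arm with $T$ pulls by a small fixed amount costs a number of pulls proportional to $T^{3/2}$. BGapE therefore works on the cheaper side, and excess pulls there are offset by savings on the other side. One arm is omitted from each side because the analysis pays separately for the two arms involved in an error.

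## 4 Theoretical Analysis

The analysis in [8] allows all the arms to deviate by a full confidence radius at once. We instead make them share one deviation budget, as in the joint deviation bounds of [18]. Define
$$\zeta_k=\Big(\max_{s\le N}\frac{\sqrt s\,|\widehat\mu_{k,s}-\mu_k|}{\sigma\sqrt2}-\gamma\Big)_+,\qquad w_k=\frac{\zeta_k}{\sqrt a},\qquad \mathcal E=\Big\{\sum_kw_k^2<1\Big\}.$$
Lemma 4 in Appendix A gives $\mathbb P(\mathcal E)\ge1-2e^{-a}$. Let
$$\eta=\frac\gamma{\sqrt a+\gamma},\qquad z_k=\eta+(1-\eta)w_k,\qquad w^*=\max_kw_k,\qquad z^*=\max_kz_k .$$
On $\mathcal E$ we have $z^*<1$, and Lemma 5 shows that for all $k$ and $K\le t\le N$,
$$U_k(t)-\mu_k\ \text{ and }\ \mu_k-L_k(t)\ \text{ both lie in }\ \big[(1-z_k)\beta_k(t),\,(1+z_k)\beta_k(t)\big].\tag{5}$$

With $D_k=\max(\Delta_k,\epsilon/\sqrt2)$, our complexity is
$$G_\epsilon=2\sigma^2\max_{\substack{i\text{ top},\ j\text{ low}\\ \mu_i-\mu_j>\epsilon}}\Big(\frac4{(\mu_i-\mu_j)^2}+\sum_{k\ne i,j}\frac1{D_k^2}\Big).\tag{6}$$
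If there is no such pair, every set is $\epsilon$-good and we put $G_\epsilon=0$.

### 4.1 Analysis of the Arm-Selection Strategy

Call a time $t$ *free* if it is ordered and $J(t)=S^*$. The first lemma is deterministic.

**Lemma 1.** *Let $K\le t<N$ and $k=I_t$.*

*(a) $U_k(t)\ge U_{u_t}(t)$ and $L_k(t)\le L_{l_t}(t)$. In particular, $B(t)\le2\beta_k(t)$.*

*(b) If $t'\ge t$ is ordered, then $U_k(t)\ge U_{u_{t'}}(t')$ and $L_k(t)\le L_{l_{t'}}(t')$.*

*(c) Suppose $t$ is not free. If $k$ is low, then $U_k(t)\ge U_{k'}(t)$ for some top arm $k'$. If $k$ is top, then $L_k(t)\le L_{k'}(t)$ for some low arm $k'$.*

*(d) Suppose $t$ is free. Then $k=u_t$ if $k$ is low, and $k=l_t$ if $k$ is top. Of the two sets $S^*$ and $A\setminus S^*$, the one containing $k$ has weight $W_t$ at most that of the other.*

*Proof.* (a) If $k=l_t$, then $U_k(t)\ge U_{u_t}(t)$ by the choice of $J(t)$. If $k=u_t$, then $t$ is ordered, so $L_k(t)\le L_{l_t}(t)$.

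(b) $U_{u_t}(t)$ is the $(m+1)$-th largest upper bound, which is non-increasing in time. $L_{l_t}(t)$ is at most the $m$-th largest lower bound. The latter is non-decreasing in time and equals $L_{l_{t'}}(t')$ at an ordered time $t'$. Now apply (a).

(c) If $J(t)\ne S^*$, some top arm is outside $J(t)$ and some low arm is inside it, so (a) gives both claims. If $J(t)=S^*$, then $t$ is not ordered. Hence $k=l_t$ is top, and some low arm has a larger lower bound.

(d) This is Step 4 of the algorithm. □

For the rest of this subsection, **assume that $\mathcal E$ holds, that $K<n\le N$, and that $\Omega(n)=J(t^*)$ is not $\epsilon$-good.** Put
$$\rho=B(t^*)/2,\qquad M=\max_kT_k(n)\ge2,\qquad\kappa=\sqrt{1-1/M}.$$

**Lemma 2.** *(a) $\rho>0$, and there are a top arm $i$ and a low arm $j$ such that $\Gamma:=\mu_i-\mu_j$ satisfies $\epsilon<\Gamma\le(z_i+z_j)\rho$.*

*(b) $\rho\le\beta(M-1)$.*

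*(c) For $K\le t\le n$ and all $k$, we have $\beta_k(t)\ge\kappa\rho$ and $B(t)\ge2\kappa\rho$.*

*Proof.* (a) Since $\Omega(n)\ne S^*$, we may choose a best arm $i$ outside $\Omega(n)$ that is top, and a worst arm $j$ inside it that is low. Then $\Gamma>\epsilon$. By Eq. 5,
$$2\rho\ge U_i(t^*)-L_j(t^*)\ge\Gamma+(1-z_i)\beta_i(t^*)+(1-z_j)\beta_j(t^*)>0 .$$
Both radii are at least $\rho$ because $t^*$ is eligible. This gives $\Gamma\le(z_i+z_j)\rho$.

(b) Consider the time $t<n$ whose pull first brings a count to $M$. The pulled arm has the smallest radius at that time, namely $\beta(M-1)$. By Lemma 1(a), $t$ is eligible, and so $2\rho\le B(t)\le2\beta(M-1)$.

(c) We have $\beta_k(t)\ge\beta(M)=\kappa\beta(M-1)\ge\kappa\rho$. If $t$ is eligible, then $B(t)\ge2\rho$. Otherwise $B(t)>2\min_k\beta_k(t)\ge2\kappa\rho$. □

The argument concerns one fixed realization of the rewards. Dividing the rewards, the means, $\sigma$ and $\epsilon$ by $\rho$ changes neither the run, nor the $w_k$, nor $G_\epsilon$. We therefore **assume $\rho=1$**, and define
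$$v_k=\frac{\sqrt{T_k(n)-1}}c,\qquad y=\kappa-z^*,\qquad V(S)=\frac{W_n(S)}{c^3}=\sum_{k\in S}v_k^3-\max_{k\in S}v_k^3 .$$
Lemma 2(b) gives $v_k\in[0,1]$. Call arm $k$ *small* if $\Delta_k<\epsilon/\sqrt2$. The next lemma says that if one side has been explored too far by an amount $d$, then the other side has been spared by the same amount and has essentially at least as much weight.

**Lemma 3.** *There are $d\in[0,2]$ and a labeling $\{P,Q\}=\{S^*,A\setminus S^*\}$ with the following properties. Set $y_k=y-d$ on $P$ and $y_k=y+d$ on $Q$. Then*
$$v_k(D_k+y_k)\le1+z_k\tag{7}$$
*for every arm that is not small. If $d>0$, then Eq. 7 also holds for the small arms of $Q$, and*
$$V(P)\le V(Q)+\frac3{2c^2}.\tag{8}$$

*Proof.* For $K\le t<n$ and $k=I_t$, define the *reach* of the pull as
$$\varphi(t)=\begin{cases}U_k(t)-\mu_{(m)}&k\text{ low},\\ \mu_{(m+1)}-L_k(t)&k\text{ top}.\end{cases}$$
Eq. 7 is trivial if $v_k=0$. Otherwise let $t_k<n$ be the last time at which $k$ is pulled. Then $\beta_k(t_k)=1/v_k$, and Eq. 5 gives
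$$v_k\big(\Delta_k+\varphi(t_k)\big)\le1+z_k.\tag{9}$$
Since $(1-z^*)\kappa\ge y$, Eq. 5 and Lemma 2(c) also give
$$U_k(t)\ge\mu_k+y,\qquad L_k(t)\le\mu_k-y\qquad(k\in A,\ K\le t\le n).\tag{10}$$
By Lemma 1(c), it follows that $\varphi(t)\ge y$ whenever $t$ is not free.

If every reach is at least $y$, take $d=0$ and apply Eq. 9. Otherwise let $t_0$ minimize $\varphi$, and write $\varphi(t_0)=y-d$ with $d>0$. The time $t_0$ is free. Let $P$ be the side containing $I_{t_0}$. Eq. 9 gives Eq. 7 for the arms of $P$ that are not small.

**Case 1. $P$ is the set of low arms.** Here $I_{t_0}=u_{t_0}$. Put $\bar U=U_{u_{t_0}}(t_0)=\mu_{(m)}+y-d$. The intervals are nested, so
$$U_k(t)\le\bar U\qquad\text{for all low }k\text{ and }t\ge t_0.\tag{11}$$
Applying Eqs. 10 and 11 to the best low arm gives $d\le\Delta$. Moreover $\Delta\le\Gamma\le2$.

We claim that every pull of a top arm $k$, at a time $K\le t<n$, satisfies $L_k(t)\le\bar U-2\kappa$. There are three possibilities, and each uses Lemma 2(c).

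- If $t\le t_0$, Lemma 1(b) gives $L_k(t)\le L_{l_{t_0}}(t_0)=\bar U-B(t_0)\le\bar U-2\kappa$.
- If $t>t_0$ is free, Lemma 1(d) and Eq. 11 give $L_k(t)=U_{u_t}(t)-B(t)\le\bar U-2\kappa$.
- If $t>t_0$ is not free, Lemma 1(c) and Eq. 11 give a low arm $k'$ with $L_k(t)\le L_{k'}(t)=U_{k'}(t)-2\beta_{k'}(t)\le\bar U-2\kappa$.

Hence all these pulls have reach at least $2\kappa-\Delta-y+d$. Since $2\kappa-2y=2z^*\ge\Gamma$, this is at least $\Gamma-\Delta+y+d$. Also
$$\Delta_k+\Gamma-\Delta\ge\max(\Delta_k,\Gamma)\ge D_k .$$
Eq. 9 now gives Eq. 7 for every arm of $Q$.

Let $t_1\ge t_0$ be the last time before $n$ at which a low arm is pulled. Eq. 11 gives $\varphi(t_1)<y$, so $t_1$ is free. By Lemma 1(d),
$$W_{t_1}(P)\le W_{t_1}(Q)\le W_n(Q).$$
Between times $t_1$ and $n$ the set $P$ receives exactly one pull. Therefore, using Lemma 2(b),
$$W_n(P)-W_{t_1}(P)\le(M-1)^{3/2}-(M-2)^{3/2}\le\tfrac32\sqrt{M-1}\le\tfrac32c .$$
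Dividing by $c^3$ proves Eq. 8.

**Case 2. $P$ is the set of top arms.** Here $I_{t_0}=l_{t_0}$. Put $\bar L=L_{l_{t_0}}(t_0)=\mu_{(m+1)}-y+d$. All top arms have $L_k(t)\ge\bar L$ for $t\ge t_0$, and Eq. 10 again gives $d\le\Delta\le 2$. For a pull of a low arm $k$, the same three possibilities bound $U_k(t)$ from below by
$$\bar L+B(t_0),\qquad L_{l_t}(t)+B(t),\qquad L_{k'}(t)+2\beta_{k'}(t)\ \text{ with }k'\text{ top},$$
respectively. Each is at least $\bar L+2\kappa$. The reach is thus at least $2\kappa-\Delta-y+d$, and Eq. 7 follows on $Q$ as before. The last pull of a top arm has reach below $y$, so it occurs at a free time. Eq. 8 follows as in Case 1. □

### 4.2 Regret Bound

**Theorem 1.** *Run BGapE with horizon $N$ and parameter $a>0$. With probability at least $1-2e^{-a}$, the set $\Omega(n)$ is $\epsilon$-good simultaneously for all $\epsilon\ge0$ and all $n$ such that*
$$G_\epsilon\,(\sqrt a+2\gamma)^2+2K+6\ \le\ n\ \le\ N .$$

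*Proof.* Suppose that $\mathcal E$ holds, $G_\epsilon<\infty$, $K<n\le N$, and $\Omega(n)$ is not $\epsilon$-good. We show that $n$ is below the stated threshold. We use the notation of Section 4.1 with $\rho=1$, so that $n-K=c^2\sum_kv_k^2$. Let $i,j$ be the arms of Lemma 2, and put
$$R=A\setminus\{i,j\},\qquad\lambda=1+\eta+(1-\kappa),\qquad\theta=\frac{1-\eta}{1+\eta},\qquad\omega=w_i+w_j\le\sqrt2 .$$
Finiteness of $G_\epsilon$ gives $D_k>0$ on $R$. Lemma 2(a) reads
$$\epsilon<\Gamma\le2\eta+(1-\eta)\omega=(1+\eta)(1-\theta+\theta\omega).\tag{12}$$

**Step 1: Rearrangement.** Each of $P$ and $Q$ contains exactly one of $i,j$. Exchange the value $v$ of the one in $P$ with the largest value of $v$ on $P$. This leaves $\sum_kv_k^2$ and $V(P)$ unchanged, and no $v_k$ with $k\in R$ increases. Eq. 7 stays true when $v_k\geq0$ decreases, whatever the sign of $D_k+y_k$. So Lemma 3 still applies to the arms of $R$, and now
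$$\sum_{k\in P\cap R}v_k^3=V(P),\qquad\sum_{k\in Q\cap R}v_k^3\ge V(Q).$$
Let $R'$ be the set of arms of $R$ that satisfy Eq. 7. The arms of $R\setminus R'$ are small, and they lie in $P$ if $d>0$. By Eq. 8 and $d\le2$,
$$\sum_{k\in R'}v_k^3(y_k-y)=d\Big(\sum_{k\in Q\cap R'}v_k^3-\sum_{k\in P\cap R'}v_k^3\Big)\ge-\frac3{c^2}.\tag{13}$$

**Step 2: A bound for each arm.** Let $k\in R'$ with $v_k>0$. Then
$$\begin{aligned}
v_k^2-\frac{\lambda^2}{D_k^2}
&\overset{\text{(a)}}\le\frac{2v_k^2}\lambda\,(v_kD_k-\lambda)
\overset{\text{(b)}}\le\frac{2v_k^2}\lambda\big((1-\eta)w_k-(1-\kappa)-v_ky_k\big)\\
&\overset{\text{(c)}}\le\frac{2(1-\eta)}\lambda\,v_k^2\big(w_k-(1-w^*)v_k\big)-\frac2\lambda\,v_k^3(y_k-y).
\end{aligned}\tag{14}$$
Here **(a)** is the inequality $1-x^{-2}\le2(x-1)$ at $x=v_kD_k/\lambda>0$, and **(b)** is Eq. 7. Step **(c)** uses $v_k\le1$ and the identity $y+(1-\kappa)=1-z^*=(1-\eta)(1-w^*)$. The resulting bound is trivially true when $v_k=0$.

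For $k\in R\setminus R'$, Eq. 12 gives $D_k=\epsilon/\sqrt2\le1+\eta\le\lambda$. Hence $v_k^2\le1\le\lambda^2/D_k^2$.

**Step 3: Summation.** Let
$$X=2\sum_{k\in R}v_k^2\big(w_k-(1-w^*)v_k\big)_+ .$$
Summing the bounds of Step 2, and using Eq. 13, $v_i,v_j\le1$ and $\lambda\ge1+\eta$, we get
$$\sum_kv_k^2\le2+\theta X+\lambda^2\sum_{k\in R}\frac1{D_k^2}+\frac6{c^2}.$$
Deviations of the arms in $R$ increase $X$, but on $\mathcal E$ they leave less room for the deviations of $i$ and $j$. Lemma 6 quantifies this as $(2+\theta X)(1-\theta+\theta\omega)^2\le4$. With Eq. 12, it gives $2+\theta X\le4\lambda^2/\Gamma^2$. By Eqs. 3 and 6,
$$n-K-6\le c^2\lambda^2\Big(\frac4{\Gamma^2}+\sum_{k\in R}\frac1{D_k^2}\Big)\le(\sqrt a+\gamma)^2\lambda^2\,G_\epsilon .$$
Finally, $\lambda\le(1+\eta)/\kappa$ and $(\sqrt a+\gamma)(1+\eta)=\sqrt a+2\gamma$. Also $\kappa^2\ge1-K/n$, because $M\ge n/K$. Therefore
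$$n-2K-6<(n-K-6)\Big(1-\frac Kn\Big)\le G_\epsilon(\sqrt a+2\gamma)^2 .$$
Lemma 4 completes the proof. □

With $a=\log(2/\delta)$, Theorem 1 needs no knowledge of the complexity. Up to the horizon, it bounds the unverifiable sample complexity in the sense of [14]. Solving for $a$ instead gives the fixed-budget guarantee.

**Corollary 1.** *Let $g>0$ and $N=n>4\gamma^2g+2K+6$. Run BGapE with $\sqrt a=\sqrt{(n-2K-6)/g}-2\gamma$. On every problem with $G_\epsilon\le g$,*
$$\mathbb P\big(r_{\Omega(n)}>\epsilon\big)\le\mathbb P\big(\Omega(n)\text{ is not }\epsilon\text{-good}\big)\le2\exp\bigg(-\Big(\sqrt{\frac{n-2K-6}g}-2\gamma\Big)^2\bigg).$$

For fixed $K$ we have $\gamma=O(\sqrt{\log\log n})$, so the exponent of this bound is $1/g$.

### 4.3 Lower Bound

Suppose $\Delta>0$, and sort the gaps as $\Delta=\Delta_{[1]}=\Delta_{[2]}\le\Delta_{[3]}\le\dots\le\Delta_{[K]}$. For top $i$ and low $j$,
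$$\frac4{(\mu_i-\mu_j)^2}-\frac1{\Delta_i^2}-\frac1{\Delta_j^2}\le\frac2{(\mu_i-\mu_j)^2}\le\frac2{\Delta^2},$$
with equality for the arms ranked $m$ and $m+1$. Hence
$$G_0=2\sigma^2\Big(H+\frac2{\Delta^2}\Big)=2\sigma^2\Big(\frac4{\Delta^2}+\sum_{r=3}^K\frac1{\Delta_{[r]}^2}\Big).\tag{15}$$
The lower bound involves the analogous quantity
$$G^-=2\sigma^2\Big(\frac4{\Delta^2}+\sum_{r=4}^K\frac1{(\Delta_{[r]}+3\Delta)^2}\Big).$$
Its proof combines the two-arm change of measure of [15] with single-arm perturbations like those of [4, 15].

**Theorem 2.** *Let $\mu$ be a mean vector with $\Delta(\mu)>\epsilon\ge0$. For every forecaster with budget $n$, there is a Gaussian problem $\mu'$ with $\Delta(\mu')\ge\Delta(\mu)$ and $H(\mu')\le H(\mu)$ on which*
$$\mathbb P\big(r_{\Omega(n)}>\epsilon\big)\ge\exp\bigg(-\Big(\sqrt{\frac n{G^-(\mu)}}+\sqrt{\log 2K}\Big)^2\bigg).$$

*Proof.* **Step 1: Construction.** Label the arms ranked $m$ and $m+1$ in $\mu$ as 1 and 2. Define a reference vector $\xi$ by $\xi_1=\xi_2=0$, by $\xi_k=\Delta_k+\Delta$ for the other top arms, and by $\xi_k=-(\Delta_k+\Delta)$ for the other low arms. We derive $K$ problems from it.

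- In $\mu^1$ and $\mu^2$, the first two means are $(\Delta/2,-\Delta/2)$ and $(-\Delta/2,\Delta/2)$, respectively. Arms 1 and 2 then have gap $\Delta$.
- In $\mu^k$ with $k\ge3$, the mean $\xi_k$ is replaced by $-2\Delta\,\mathrm{sign}(\xi_k)$. Arms $1$, $2$ and $k$ then have gap $2\Delta$.

In each problem, every remaining arm $k'$ has gap at least $\Delta_{k'}$. Thus all $K$ problems satisfy the two constraints. Their optimal sets are distinct, and in each of them any other set has simple regret at least $\Delta>\epsilon$.

**Step 2: Counting.** Let $\Lambda=n/G^-$, and define
$$C_1=C_2=\frac{(T_1(n)+T_2(n))\Delta^2}{8\sigma^2},\qquad C_k=\frac{T_k(n)(\Delta_k+3\Delta)^2}{2\sigma^2}\quad(k\ge3).$$
Let $F_k$ be the event that $\Omega(n)$ is not optimal for $\mu^k$ and $C_k\le\Lambda$. The returned set is optimal for at most one of the problems. If no $F_k$ occurred, we would have $C_1>\Lambda$, and $C_k>\Lambda$ for all but at most one $k\ge3$. The number of pulls would then exceed $\Lambda G^-=n$. Hence $\mathbb P_\xi(F_k)\ge1/K$ for some $k$.

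**Step 3: Change of measure.** For this $k$, write $\log(d\mathbb P_\xi/d\mathbb P_{\mu^k})=C_k+Y$. Under $\mathbb P_\xi$, the variable $Y$ is a sum of conditionally centered Gaussian increments, whose conditional variances add up to $2C_k$. Thus $\mathbb E_\xi e^{xY-x^2C_k}=1$ for all $x$. Markov's inequality with $x=\sqrt{\log(2K)/\Lambda}$ gives
$$\mathbb P_\xi\big(Y>2\sqrt{\Lambda\log2K},\ C_k\le\Lambda\big)\le\frac1{2K}.$$
Consequently $\mathbb P_{\mu^k}(F_k)\ge\frac1{2K}\exp\big(-\Lambda-2\sqrt{\Lambda\log2K}\big)$, which is the stated bound. □

### 4.4 Problem Complexity

**Proposition 1.** *If $\Delta>0$, then $G_0\le T^*\le4\sigma^2H$, and the first inequality is strict for $K\ge3$. For every $\epsilon\ge0$,*
$$G_\epsilon\le4\sigma^2\sum_k\max(\Delta_k,\epsilon)^{-2}.$$
*In particular, for $\sigma=b/2$ we have $G_\epsilon\le H_\epsilon$ and $G_0\le H_0/4$.*

*Proof.* A feasible point of Eq. 2 has $n_k>2\sigma^2/\Delta_k^2$ for every $k$. For the arms $i,j$ ranked $m$ and $m+1$, it also has $n_i+n_j\ge4/(n_i^{-1}+n_j^{-1})\ge8\sigma^2/\Delta^2$. Comparing with Eq. 15 gives the first inequality and its strictness. The point $n_k=4\sigma^2/\Delta_k^2$ is feasible, which gives the second inequality (known from [10] for $m=1$).

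In Eq. 6, both $\max(\Delta_i,\epsilon)$ and $\max(\Delta_j,\epsilon)$ are at most $\mu_i-\mu_j$, and $D_k^{-2}\le2\max(\Delta_k,\epsilon)^{-2}$. This proves the displayed bound. The last claims follow from $\max(\frac{\Delta_k+\epsilon}2,\epsilon)\le\max(\Delta_k,\epsilon)$ and $H_0=4b^2H$. □

**Corollary 2.** *Fix $K$, $m$ and $g>0$, and let $C$ be any one of $G_0$, $T^*$ and $4\sigma^2H$. Over Gaussian problems with $\Delta>0$,*
$$\lim_{n\to\infty}-\frac1n\log\ \inf_{\text{forecasters}}\ \sup_{\mu:\,C(\mu)\le g}\mathbb P_\mu\big(\Omega(n)\ne S^*\big)=\frac1g .$$
*The same holds for $C=G_\epsilon$ and the event $\{r_{\Omega(n)}>\epsilon\}$, provided that $g\le8\sigma^2/\epsilon^2$.*

*Proof.* Corollary 1 and Proposition 1 show that the exponent $1/g$ is attained. For the converse, take any $\Delta>\sqrt{8\sigma^2/g}$. Choose $\mu$ with smallest gap $\Delta$, and with its other $K-2$ gaps so large that $4\sigma^2H(\mu)\le g$. By Proposition 1, the problem given by Theorem 2 belongs to each of the classes. Since $G^-(\mu)\ge8\sigma^2/\Delta^2$, the exponent is at most $\Delta^2/(8\sigma^2)$. Let $\Delta$ decrease to $\sqrt{8\sigma^2/g}$. □

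Thus an upper bound on $T^*$ removes the loss found in [6, 12]. Given the value of $G_0$, BGapE has a strictly larger exponent than the static oracle on every Gaussian problem with $K\ge3$ and $\Delta>0$. For example, if $m=K/2$ and all gaps are equal, then $T^*=4\sigma^2K/\Delta^2$, whereas $G_0=2\sigma^2(K+2)/\Delta^2$.

**Both terms of $G_0$ are sharp.** The converse in Corollary 2 uses two close arms, but Eq. 15 is also tight when most of the complexity comes from the other arms. Fix $\Delta_0>0$ and $h>2/\Delta_0^2$, and consider the Gaussian problems with $\Delta\ge\Delta_0$ and $H\le h$. On this class, BGapE attains the exponent $1/g$ with $g=2\sigma^2(h+2/\Delta_0^2)$. For large $K$, apply Theorem 2 to a problem with two gaps equal to $\Delta_0$ and the others equal to $\sqrt{(K-2)/(h-2/\Delta_0^2)}$. Its $G^-$ tends to $g$ as $K\to\infty$, whatever $m$ is.

**Optimal constants for bounded rewards.** Eq. 1 has exponent $1/(2H_\epsilon)$. With the same side information, BGapE attains $1/H_\epsilon$, and $4/H_0$ for $\epsilon=0$. Given $G_0$, the gain over Eq. 1 is the factor $16H/(H+2/\Delta^2)\in[8,16)$.

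Neither of the constants 1 and 4 can be increased. Take $b=1$, with $m-1$ arms that always pay 1 and $K-m-1$ arms that always pay 0. Let the last two arms be Bernoulli with means $(1\pm\Delta)/2$, in either order. As a reference, give both of these arms mean $1/2$. For one of the two orders, the returned set is wrong with reference probability at least $1/2$. The log-likelihood ratio of the reference to that order has bounded increments, with conditional means at most $-\frac12\log(1-\Delta^2)$. By Chebyshev's inequality, it is at most $-\frac n2\log(1-\Delta^2)+O(\sqrt n)$ with reference probability at least $3/4$. So for $\epsilon<\Delta$, the worst-case exponent of any forecaster on the two orders is at most
$$-\tfrac12\log(1-\Delta^2)\sim\Delta^2/2\qquad(\Delta\to0).$$
For fixed $K$, we have $H_0\sim8/\Delta^2$, and $H_\epsilon\sim2/\Delta^2$ when $\epsilon=\Delta(1-\Delta)$. The exponent is therefore at most $(4+o(1))/H_0$ and $(1+o(1))/H_\epsilon$, respectively.

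**Finite budgets.** For $\epsilon=0$, BGapE meets the bound of Eq. 1 at every budget for which that bound is below 1. Call the bound $\delta$, so that $n=K+2H_0\log(2Kn/\delta)$, and take $N=n$ and $a=\log(2/\delta)$. Since $H_0\ge4K$, we have $n\ge16\log(4n)$, and hence $n>90$. The Cauchy–Schwarz inequality gives $(\sqrt a+2\gamma)^2\le8\big(a+(\gamma-1)^2+\frac43\big)$. With $G_0\le H_0/4$ and $K+6\le H_0$, the threshold of Theorem 1 is at most
$$K+2H_0\log\Big(\frac{2K}\delta\cdot2e^{11/6}\log(en)\Big).$$
This is at most $n$, because $2e^{11/6}\log(en)\le n$ for $n>90$.

**Why a stopping rule does not suffice.** Take two Gaussian arms with means $\pm\Delta/2$, so that $T^*=8\sigma^2/\Delta^2$. Consider a fixed-confidence algorithm that errs with probability at most $\delta$ on all problems, and that stops by time $n$ on this one with probability at least $1-\delta$. The event that it stops by time $n$ and returns the first arm has probability at least $1-2\delta$ here. By continuity, it has probability at most $\delta$ when both means are zero.

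After the signs of the second arm's rewards are flipped, this event tests $\mathcal N(0,\sigma^2)$ against $\mathcal N(\Delta/2,\sigma^2)$ from $n$ i.i.d. samples. The Neyman–Pearson lemma then forces $n\ge(4-o(1))T^*\log(1/\delta)$. So Theorem 1 cannot be obtained from a bound on the stopping time of a fixed-confidence algorithm.

## 5 Summary and Discussion

We determined the minimax error exponent of fixed-budget identification of the $m$ best Gaussian arms under a known bound on the complexity. It is the reciprocal of the bound on the fixed-confidence characteristic time. BGapE attains it, with a finite-budget guarantee that holds for all sub-Gaussian arms and all accuracies. For bounded rewards, the exponent $1/(2H_\epsilon)$ of UGapE is replaced by $1/H_\epsilon$ in general and by $4/H_0$ for exact identification, and both constants are optimal.

Some side information is necessary for these exponents [4, 6, 12]. Our optimality statements concern the exponent only, and we do not claim that the lower-order terms are sharp. For $\epsilon>0$, Corollary 2 does not cover $g>8\sigma^2/\epsilon^2$, where a finer complexity than $G_\epsilon$ may be attainable. We also leave open the exact exponent for arms with unequal variances.

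## A Technical Lemmas

**Lemma 4.** $\mathbb P(\mathcal E)\ge1-2e^{-a}$.

*Proof.* We first bound $Z_k=\max_{s\le N}\sqrt s\,|\widehat\mu_{k,s}-\mu_k|/(\sigma\sqrt2)$ by the standard peeling argument (see [9]). Fix $x>1$ and let $q=x^2/(x^2-1)$. Since $\log q\ge1/x^2$, at most $1+x^2\log N\le x^2\log(eN)$ blocks $[q^r,q^{r+1})$ cover $\{1,\dots,N\}$.

By the sub-Gaussian maximal inequality, the probability that $s|\widehat\mu_{k,s}-\mu_k|\ge x\sigma\sqrt{2q^r}$ for some $s\le q^{r+1}$ is at most $2e^{-x^2/q}=2e^{1-x^2}$. Using $x\le e^{x-1}$, we obtain
$$\mathbb P(Z_k\ge x)\le2\log(eN)\,x^2e^{1-x^2}\le2\log(eN)\,e^{-(x-1)^2}.$$
Let $\gamma_0=\gamma-1$, which exceeds 1. Taking $x=\gamma+u$ gives $\mathbb P(\zeta_k>u)\le K^{-1}e^{-u^2-2\gamma_0u}$ for $u\ge0$. Hence
$$\mathbb Ee^{\zeta_k^2}\le1+\frac1K\int_0^\infty2u\,e^{-2\gamma_0u}\,du\le1+\frac1{2K}.$$
The $\zeta_k$ are independent, so $\mathbb E\exp(\sum_k\zeta_k^2)\le e^{1/2}<2$. Markov's inequality gives $\mathbb P(\sum_k\zeta_k^2\ge a)\le2e^{-a}$. □

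**Lemma 5.** *On $\mathcal E$, $|x_{k,s}-\mu_k|\le z_k\beta(s)$ for all $k$ and $s\le N$. Consequently, Eq. 5 holds.*

*Proof.* Let $\mathcal I_s$ be the interval with center $\mu_k$ and radius $z_k\beta(s)=\sigma\sqrt2(\gamma+\zeta_k)/\sqrt s$. By the definition of $\zeta_k$, it contains $\widehat\mu_{k,s}$. This settles $s=1$.

Suppose $x_{k,s-1}\in\mathcal I_{s-1}$. Since $z_k\le1$, its distance to $\mathcal I_s$ is at most $\beta(s-1)-\beta(s)$. So the interval onto which $\widehat\mu_{k,s}$ is projected contains a point of $\mathcal I_s$. The projection $x_{k,s}$ lies between that point and $\widehat\mu_{k,s}$, and therefore belongs to $\mathcal I_s$. □

**Lemma 6.** *Let $w_k\ge0$ with $\sum_kw_k^2<1$, let $v_k\in[0,1]$, and let $i\ne j$. Put $w^*=\max_kw_k$, $\omega=w_i+w_j$ and*
$$X=2\sum_{k\ne i,j}v_k^2\big(w_k-(1-w^*)v_k\big)_+ .$$
*Then $(2+\theta X)(1-\theta+\theta\omega)^2\le4$ for all $\theta\in[0,1]$.*

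*Proof.* Let $\alpha=1-w^*>0$ and $q=w_i^2+w_j^2$. The $k$-th term of $X$ is at most $2v_k(w_k-\alpha v_k)_+\le w_k^2/(2\alpha)$. Thus
$$X\le\frac{1-q}{2\alpha}.\tag{16}$$
Fix an index attaining $w^*$. Its term, if present, is at most 2, and the other terms add up to at most $(1-w^{*2})/(2\alpha)\le1$. So $X\le3$.

**Step 1: $\theta=1$.** We show that $(2+X)\omega^2\le4$. This is trivial if $q=0$.

*Case 1. $0<q\le4\alpha$.* Eq. 16 gives $2+X\le2/q$, and $\omega^2\le2q$.

*Case 2. $q>4\alpha$.* Then $\alpha<1/4$. The maximum $w^*$ is attained at $i$ or $j$, since otherwise $q\le1-w^{*2}\le2\alpha$. Say $w_i=1-\alpha$, and write $w_j=\alpha x$. Then $\omega=1+\alpha(x-1)$, and Eq. 16 reads $X\le1-\alpha/2-\alpha x^2/2$. Therefore
$$2-\omega^2-X\ge\alpha\Big(\frac{(x-2)^2+1}2-\alpha(x-1)^2\Big)\ge0,$$
because $(x-1)^2\le2\big((x-2)^2+1\big)$ and $\alpha<1/4$. It follows that $(2+X)\omega^2\le(4-\omega^2)\omega^2\le4$.

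**Step 2: General $\theta$.** Let $p=2/\sqrt{2+X}$. Step 1 gives $\omega\le p$, and $X\le3$ gives $p\ge2/\sqrt5$. It suffices to show that $f(\theta)=4/(1-\theta+\theta p)^2$ is at least $2+\theta X$. Note that $f(1)=2+X$.

If $p\ge1$, then $f(\theta)\ge f(1)\ge2+\theta X$. If $p<1$, then $X>2$. The function $f$ is convex, and $f'(1)=8(1-p)/p^3<2$ for $p\ge2/\sqrt5$. Hence $f(\theta)\ge2+X-2(1-\theta)\ge2+\theta X$. □
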